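# The Limits of Globally Optimal Training of Neural Networks with Modified Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gautier, Nguyen and Hein showed that a neural network can be trained to global optimality for all labels if one restricts the architecture and adds a label-independent term to the loss. We bound what can be learned in this way, for every architecture and every added term. Suppose that the modified objective can be optimized in polynomial time, and that its optimum learns a class of teacher networks with scalable output from well-specified data. Then this class, and even its convex hull, can be learned from arbitrary labels. For Boolean targets, consistency under random noise of rate $\eta$ yields error $(1/\eta-1)\mathrm{OPT}+\epsilon$ under adversarial noise. If one-way functions exist, this factor is optimal up to an additive one. If global optimality is certified by $N$ statistics of the data, then logistic regression on $N$ fixed features learns the same scalable teachers. On noisy staircase functions every such objective needs exponential size to improve on the loss of a constant predictor, whereas stochastic gradient descent learns them in polynomial time.

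## 1 Introduction

Neural networks are trained by local search on a non-convex objective, and fitting even a single sigmoidal unit is NP-hard [26]. A guarantee of global optimality therefore has to come from an assumption on the data or from a change of the training problem. Assumptions on the data, such as Gaussian inputs labeled by a teacher network [16], are hard to verify. Changing the problem is attractive because the guarantee can then hold whatever the labels are.

Gautier, Nguyen and Hein [15] showed that the second route is feasible. They take generalized polynomial networks with nonnegative weights and add the sum of all outputs to the negative cross-entropy. Using Perron–Frobenius theory, they prove that a fixed point iteration converges linearly to the unique global optimum. In their experiments the classifiers come close to a kernel SVM. Later work removed bad local minima with additional units and regularizers [22], or found convex reformulations of regularized training [3, 25]. This leaves a basic question. Is there an architecture and an added term for which training is globally optimal for all labels, and the trained network still learns what ordinary networks learn?

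The known negative results do not answer it. NP-hardness and constructions of bad local minima [6, 28] concern a given objective, which one is free to replace. Lower bounds for convex losses under label noise [9, 23] and separations from kernel methods [2] concern predictors that are linear in their parameters. Lower bounds for general convex programs [12] go through statistical queries, so they apply to problems on which noisy gradient descent fails too. Closest to our kernel theorem is the result of Malach et al. [24] that successful gradient descent from an unbiased initialization forces the tangent kernel to have a small advantage over guessing.

We give a negative answer that does not depend on the architecture, the added term or the optimizer. Our only statistical hypothesis is that the global optimum has small test loss when the labels follow the model. We show that global optimality turns this into a guarantee for adversarial labels. So the hardness that the modification was meant to avoid returns, already for a single threshold neuron. For guarantees based on optimality conditions, which include that of [15], the consequences are unconditional. To our knowledge these are the first lower bounds on test loss that hold for all objectives of this form.

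## 2 Main result

We consider two classes, since a guarantee for more classes contains this case. Inputs are drawn from a probability space $(X,\mu)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $\mu$. A *labeling* is a function $a:X\to[-1,1]$. It describes the distribution with $x\sim\mu$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=a(x)$. The cross-entropy of the outputs $(u,-u)$ and the test loss of $f:X\to\mathbb R$ are

$$L(y,u)=\log(1+e^{-2yu})=\log(2\cosh u)-yu,\qquad \mathcal L_a(f)=\mathbb E\log(2\cosh f)-\langle a,f\rangle .$$

Let $(f_\theta)_{\theta\in\Theta}$ be any family of bounded functions. The optimization problem is

$$\max_{\theta\in\Theta}\ \Phi_a(\theta)\qquad\text{with}\qquad \Phi_a(\theta)=-\mathcal L_a(f_\theta)+R(\theta), \tag{1}$$

where $R$ is arbitrary and may depend on $\mu$, but not on $a$. In [15], $f_\theta$ is half the difference of the two outputs, and $R$ is their expected sum plus a small multiple of the sum of the weights. We call $\theta$, and also $f_\theta$, *$\delta$-optimal* for $a$ if $\Phi_a(\theta)\ge\sup\Phi_a-\delta$.

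We use two notions of globally optimal training. In the first, all objects are indexed by a size parameter $d$.

- $\Phi$ is **tractable** if $f_\theta$ can be evaluated in polynomial time, $|f_\theta|\le B=\mathrm{poly}(d)$, and there is an optimizer with the following property. Given $\delta$ and samples from any labeling, it returns a $\delta$-optimal point with probability at least $1-\delta$ in time $\mathrm{poly}(d,1/\delta)$.
- $\Phi$ is **$N$-certifiable** if $X$ is finite and the following holds for every labeling $a$ with $\|a\|_\infty<1$. There are a point $\theta_a$ and a space $E_a\subset\mathbb R^X$ of dimension at most $N$ such that $\theta_a$ is a global maximizer for every labeling $b$ with $b-a\perp E_a$.

Suppose that the objective is an average of polynomially bounded terms and that $\theta$ has polynomially many bits. Then a polynomial-time method for all finite datasets gives tractability, by Hoeffding's inequality and a union bound.

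Certifiability means that $N$ averages of the labels suffice to recognize a global optimum. With $P$ parameters, it holds with $N=P$ for convex training problems, for problems without spurious critical points, and for the networks of [15]. It holds with $N=P(P+3)/2$ if all non-optimal critical points are strict saddles (Lemma 2). No bound on derivatives or condition numbers is needed.

A *teacher* is a bounded function $g$. It generates the labeling $a=\tanh g$, for which it minimizes $\mathcal L_a$. We say that $\Phi$ **learns** a class $\mathcal G$ of teachers **to excess loss $\epsilon$** if, for every $g\in\mathcal G$ and $a=\tanh g$, global maximizers exist and all of them satisfy $\mathcal L_a(f_\theta)\le\mathcal L_a(g)+\epsilon$.

We call $\mathcal G$ *scalable* if $|g|\le1$ and $\tau g\in\mathcal G$ for all $g\in\mathcal G$ and $\tau\in[0,1]$. Bounded networks with a linear output layer are an example.

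A Boolean target $h:X\to\{\pm1\}$ whose labels are flipped with probability $\eta\in(0,\frac12)$ gives the labeling $\rho h$ and the teacher $ch$, where

$$\rho=1-2\eta,\qquad c=\operatorname{artanh}\rho .$$

For a Boolean class $\mathcal H$ we write $\mathrm{OPT}=\inf_{h\in\mathcal H}\mathbb P(h(x)\ne y)$. Learning algorithms may output any efficiently computable predictor and succeed with probability at least $2/3$.

**Theorem 1.** *Let $\Phi$ be tractable and $\epsilon\in(0,1)$. In (a) and (b) the algorithm runs in time $\mathrm{poly}(d,1/\epsilon)$ on samples from an arbitrary distribution of $(x,y)$ with $x\sim\mu$.*

*(a) Suppose that $\Phi$ learns a scalable class $\mathcal G$ to excess loss $\epsilon$. Let $\ell(y,\cdot)$ be convex, 1-Lipschitz and efficiently computable on $[-1,1]$. Then one can find $G:X\to[-1,1]$ with*
$$\mathbb E\,\ell(y,G(x))\le\inf_{g\in\operatorname{conv}\mathcal G}\mathbb E\,\ell(y,g(x))+O(\epsilon^{1/4}).$$

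*(b) Suppose that $\Phi$ learns $\mathcal H$ at one fixed noise rate $\eta$ to excess loss $\epsilon$. Then one can find a classifier with error at most*
$$\Big(\frac1\eta-1\Big)\mathrm{OPT}+O_\eta(\sqrt\epsilon).$$

*(c) Assume that one-way functions exist, and let $\eta$ be rational and $0\le\alpha<\frac1\eta-2$. Then there are $\mu$, $\mathcal H$ and a tractable objective that learns $\mathcal H$ at noise rate $\eta$ with zero excess loss, although no $\mathrm{poly}(d,1/\epsilon)$-time algorithm attains error $\alpha\,\mathrm{OPT}+\epsilon$ for all labelings.*

With $\ell=L/2$, part (a) says that a successful modified objective already lets one minimize the *unmodified* cross-entropy for all labels, at least as well as the best teacher. Parts (b) and (c) show that at a fixed noise rate a modification does gain something, and they determine the gain up to an additive one.

**Theorem 2.** *If an $N$-certifiable objective learns a scalable class $\mathcal G$ to excess loss $\epsilon\in(0,1)$, then there are $N$ features, independent of the labels, on which plain logistic regression learns $\mathcal G$ to excess loss $O(\epsilon^{1/4})$.*

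Logistic regression on $N$ features is itself $N$-certifiable. So Theorem 2 characterizes, up to a polynomial change of accuracy, the scalable classes that certifiable training can learn. For the networks of [15], the features are the derivatives of $f_\theta$ with respect to the weights, taken at the global optimum for uniformly random labels.

Theorem 2 uses teachers with small outputs, that is, very noisy labels. For hierarchical targets any constant noise rate suffices. Let $T\le d/2$ and let $\mu$ be uniform on $X=\{1,\dots,T\}\times\{\pm1\}^d$. A *staircase* is a function

$$h(t,x)=l_1(x)\,l_2(x)\cdots l_t(x),$$

where $l_j(x)=\pm x_{i_j}$ and $i_1,\dots,i_T$ are distinct. We call $t$ the level. This is a Boolean version of the staircase functions of Abbe et al. [1]. The constant predictor $0$ has loss $\log2$.

**Theorem 3.** *Fix $\eta\in(0,\frac12)$. Let $h$ be a uniformly random staircase, let $a=\rho h$, and let $f$ be $\delta$-optimal for $a$.*

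*(a) If $\Phi$ is $N$-certifiable and $|f_\theta|\le B$, then for all positive integers $r,k$ with $rk\le T$,*
$$\mathbb E\,\mathcal L_a(f)\ \ge\ \Big(1-\frac{rk}T\Big)\log2-\frac{e^{-\eta r}+\delta}{\eta}-\frac{4NB}{\eta^2}\Big(\frac{2k}d\Big)^{k/3}.$$

*(b) If $\Phi$ is tractable, $T\to\infty$, $\delta\to0$, and noisy sparse parities are hard to learn (Assumption 1), then $\mathbb E\,\mathcal L_a(f)\ge\log2-o(1)$.*

*(c) For every fixed $\epsilon>0$ and every staircase, projected stochastic gradient descent on a polynomial network with $2dT$ nonnegative weights reaches excess loss $\epsilon$ with probability $0.99$. It takes $T$ steps with batches of size $O(T^2\log d)$.*

**Dependence on the model size.** Fix $\eta$ and $\epsilon\in(0,1)$, and let $\delta=0$. Put $r=\lceil\eta^{-1}\log(3/(\eta\epsilon))\rceil$ and $k=\lfloor\epsilon T/(3r)\rfloor$ in (a). For large $T$, expected loss $\log2-\epsilon$ then requires $NB\ge(d/T)^{\Omega(T)}$. Logistic regression on all monomials reaches the optimal loss with $(d/T)^{O(T)}$ features. Thus certifiable training is at most polynomially smaller than the naive kernel method. For $T=\lfloor d/2\rfloor$ it needs size $2^{\Omega(d)}$.

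**Scope.** The guarantee has to hold for all labelings of one input distribution. We do not cover guarantees that hold only for well-specified labels, or only for datasets smaller than the network. Nor do we cover the mere absence of bad local minima, which by itself gives no algorithm [14]. All three theorems use label noise. They concern the function $f_\theta$ that enters the loss, and this restriction is necessary in Theorem 1: thresholding the minimizer of a convex surrogate does classify noisy large-margin halfspaces [9].

**Proof strategy.** The objective (1) is affine in the labeling, so the map from labelings to optimal networks is a monotone operator. This inequality does not involve $R$, and it ties the behavior of the optimizer on arbitrary labels to the optimum on well-specified labels. Theorem 1 follows by running the optimizer on a sequence of artificial labelings. For a certifiable objective, one network stays optimal on a set of labelings of codimension $N$, and duality gives Theorem 2. For Theorem 3 we erase $k$ levels of the staircase and reduce the noise on all higher levels. The optimizer cannot see these higher levels, and monotonicity then forces the margins of the optimal network to decay geometrically with the level.

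## 3 From the optimization problem to monotone operators

The first lemma is the classical monotonicity of subgradients, applied to the convex function $a\mapsto\sup\Phi_a$.

**Lemma 1.** *If $f$ is $\delta$-optimal for $a$ and $f'$ is $\delta'$-optimal for $b$, then $\langle b-a,f'-f\rangle\ge-\delta-\delta'$.*

*Proof.* Let $f=f_\theta$ and $f'=f_{\theta'}$. Since $\Phi_b(\theta)-\Phi_a(\theta)=\langle b-a,f_\theta\rangle$ for every $\theta$, the left side equals $[\Phi_b(\theta')-\Phi_b(\theta)]+[\Phi_a(\theta)-\Phi_a(\theta')]$. ∎

We now turn the optimizer into a learner for arbitrary labels. Random relabeling is borrowed from distribution-specific agnostic boosting [11, 20], and the update is online gradient descent [29]. Those boosters start from a weak learner for adversarial labels, which we do not assume. We write $\operatorname{clip}$ for the projection onto $[-1,1]$.

> **Relabeling method**
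>
> **Input:** samples of $(x,y)$, a loss $\ell$, an accuracy $\delta\in(0,1)$.
> Set $n=\lceil4B^2/\delta^2\rceil$, $\kappa=\delta/(4B^2)$ and $b_1=0$. For $i=1,\dots,n$:
>
> 1. Run the optimizer with parameter $\min\{\delta,1/(10n)\}$ on fresh samples in which $y$ is replaced by a random sign with mean $b_i(x,y)$. Call the resulting network $F_i$.
> 2. Let $u_i(x,y)\in[-B,B]$ minimize $\ell(y,u)+b_i(x,y)u$ over $[-B,B]$ up to $\delta$, by a grid search.
> 3. Set $b_{i+1}=\operatorname{clip}\big(b_i-\kappa(F_i-u_i)\big)$.
>
> **Output:** $F=\frac1n\sum_iF_i$.

**Theorem 4.** *Let $\Phi$ be tractable and let $\ell(y,\cdot)$ be convex, 1-Lipschitz and efficiently computable on $\mathbb R$. For every distribution of $(x,y)$ with $x\sim\mu$, the relabeling method runs in time $\mathrm{poly}(d,1/\delta)$, and with probability at least $0.9$ the following holds. Whenever $f_1,\dots,f_J$ are globally optimal for labelings $a_1,\dots,a_J$ with $\|a_j\|_\infty\le\lambda$, every convex combination $f=\sum_jp_jf_j$ satisfies*
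$$\mathbb E\,\ell(y,F)\le\mathbb E\,\ell(y,f)+\lambda\sum_jp_j\|F-f_j\|_1+3\delta. \tag{2}$$

*Proof.* One evaluates $b_i(x,y)$ by replaying steps 2 and 3 at the point $(x,y)$, so the running time is polynomial. The samples in step 1 follow the labeling $\mathbb E[b_i\mid x]$. With probability at least $0.9$, every $F_i$ is $\delta$-optimal for its labeling. In this event Lemma 1 gives $\mathbb E[b_i(F_i-f_j)]\ge\langle a_j,F_i-f_j\rangle-\delta$. Averaging over $i$ and $j$,

$$\frac1n\sum_i\mathbb E[b_i(F_i-f)]\ge-\lambda\sum_jp_j\|F-f_j\|_1-\delta. \tag{3}$$

We bound the left side pointwise. Fix $(x,y)$. For every $v\in[-1,1]$,

$$(b_{i+1}-v)^2\le(b_i-v)^2-2\kappa(b_i-v)(F_i-u_i)+4\kappa^2B^2 .$$

Summation gives $\frac1n\sum_i(b_i-v)(F_i-u_i)\le\frac1{2\kappa n}+2\kappa B^2\le\delta$. With $U=\frac1n\sum_iu_i$ and $v=-\operatorname{sign}(F-U)$ this reads

$$\frac1n\sum_ib_i(F_i-u_i)\le\delta-|F-U| .$$

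Since $|f|\le B$, step 2 gives $b_i(u_i-f)\le\ell(y,f)-\ell(y,u_i)+\delta$. We average this over $i$ and add it to the last display. Convexity and the Lipschitz property of $\ell$ yield

$$\frac1n\sum_ib_i(F_i-f)\le\ell(y,f)-\ell(y,U)-|F-U|+2\delta\le\ell(y,f)-\ell(y,F)+2\delta .$$

Taking expectations and comparing with (3) proves (2). ∎

Next we treat certifiable objectives. That stationarity survives a change of the labels orthogonal to the derivatives has been used for squared-loss landscapes [6] and for the dimension of convex surrogates [13].

**Lemma 2.** *Let $X$ be finite and $\Theta\subset\mathbb R^P$, and suppose that maximizers exist whenever $\|a\|_\infty<1$.*

*(i) Suppose that $f_\theta$ and $R$ are $j$ times differentiable at the maximizers. Suppose also that, for all labelings, the global maximizers are characterized by one condition on $\theta$ and the derivatives of $\Phi_a$ at $\theta$ of orders $1,\dots,j$. Then $\Phi$ is $N$-certifiable with $N=\binom{P+j}j-1$.*

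*(ii) If $\Theta$ is convex and $\Phi_a(\theta)=\mathbb E\,\varphi(\theta;x,y)$ with each $\varphi(\cdot;x,y):\mathbb R^P\to\mathbb R$ concave, then $\Phi$ is $P$-certifiable.*

*Proof.* Let $\theta_a$ be a maximizer. In (i), let $E_a$ be spanned by the partial derivatives of $\theta\mapsto f_\theta$ at $\theta_a$ of orders $1,\dots,j$. If $b-a\perp E_a$, then these derivatives of $\Phi_b-\Phi_a=\langle b-a,f_\theta\rangle$ vanish at $\theta_a$. Hence the condition holds for $b$ as well.

In (ii), the sum rule gives supergradients $s(x,y)$ of $\varphi(\cdot;x,y)$ at $\theta_a$ whose mean lies in the normal cone of $\Theta$. Let $E_a$ be spanned by the coordinates of $s(\cdot,1)-s(\cdot,-1)$. If $b-a\perp E_a$, the mean is the same under $b$, so $\theta_a$ is optimal for $b$. ∎

Under the hypothesis of [15, Theorem 1], the global maximizer is the only positive fixed point of a map that depends on the data only through $\nabla\Phi$. The estimates there are made sample by sample, so they also hold for weighted data. Hence (i) applies with $j=1$.

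**Lemma 3.** *Let $\Phi$ be $N$-certifiable, and let $f_0=f_{\theta_0}$ and $E_0$ belong to the labeling $0$. If $f$ is globally optimal for $a$, then*
$$\min_{e\in E_0}\|f-f_0-e\|_1\le\|a\|_\infty\,\|f-f_0\|_1 .$$

*Proof.* By duality, the left side is the maximum of $\langle b,f-f_0\rangle$ over all $b\perp E_0$ with $\|b\|_\infty\le1$. The network $f_0$ is optimal for each such $b$. So Lemma 1 gives $\langle b,f-f_0\rangle\le\langle a,f-f_0\rangle$. ∎

A certificate requires exact orthogonality, and its functions may be badly scaled. The next lemma shows that approximate orthogonality on average is enough.

**Lemma 4.** *Let $X$ be finite, let $E\subset\mathbb R^X$ have dimension at most $N$, and let $\|a\|_\infty\le1-\eta$. Let $v$ be a random function with $\|v\|_\infty\le1$, $\|a+v\|_\infty\le1-\eta$ and $\mathbb E\langle v,\phi\rangle^2\le\|\phi\|_2^2/M$ for all $\phi$. Then there is a random labeling $b$ with $b-a\perp E$ and*
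$$\mathbb E\|b-(a+v)\|_1\le 2NM^{-1/3}/\eta .$$

*Proof.* By Auerbach's lemma and the Hahn–Banach theorem, there are a basis $(e_i)$ of $E$ and functions $e_i^*$ with $\|e_i\|_1=\|e_i^*\|_\infty=1$ and $\langle e_i^*,e_j\rangle=\delta_{ij}$. Let $S=\{x:\sum_i|e_i(x)|\le M^{1/3}\}$. Markov's inequality gives $\mu(X\setminus S)\le NM^{-1/3}$.

Put $z_i=\langle v,e_i1_S\rangle$ and $Z=\sum_i|z_i|$. Since $\|e_i1_S\|_2^2\le M^{1/3}$, we have $\mathbb EZ\le NM^{-1/3}$.

If $Z\le\eta$, set $b=a+v1_S-\sum_iz_ie_i^*$. Then $\|b\|_\infty\le1$, $b-a\perp E$, and $\|b-a-v\|_1\le\mu(X\setminus S)+Z$. If $Z>\eta$, set $b=a$, so that $\|b-a-v\|_1\le1\le Z/\eta$. In both cases the distance is at most $NM^{-1/3}+Z/\eta$. ∎

## 4 Application to Neural Networks

To apply these results we convert excess loss into distance.

**Lemma 5.** *Let $|g|\le c_0$, $a=\tanh g$ and $\mathcal L_a(f)\le\mathcal L_a(g)+\epsilon$ with $\epsilon\le1$. Then $\|f-g\|_1\le C\sqrt\epsilon$ with $C=4\cosh^2(c_0+1)$.*

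*Proof.* The excess loss at $x$ is a convex function of $u=f(x)-g(x)$. Its value and derivative vanish at $0$, and its second derivative is at least $\cosh^{-2}(c_0+1)$ on $[-1,1]$. So it is at least $2\min\{u^2,|u|\}/C$. Splitting according to whether $|u|\le1$ gives $\|f-g\|_1\le\sqrt{C\epsilon/2}+C\epsilon/2\le C\sqrt\epsilon$. ∎

*Proof of Theorem 1(a).* Let $\tau=\epsilon^{1/4}$ and let $g=\sum_jp_jg_j\in\operatorname{conv}\mathcal G$. Let $f_j$ be globally optimal for $a_j=\tanh(\tau g_j)$. Then $\|a_j\|_\infty\le\tau$, and Lemma 5 gives $\|f_j/\tau-g_j\|_1\le C\tau$.

The function $\tilde\ell(y,u)=\ell(y,\operatorname{clip}u)+2(|u|-1)_+$ is convex and 2-Lipschitz in $u$. Apply Theorem 4 to the loss $\frac\tau2\tilde\ell(y,u/\tau)$ with $\delta=\epsilon$ and $\lambda=\tau$. Multiplying (2) by $2/\tau$ and writing $H=F/\tau$, we get

$$\mathbb E\,\tilde\ell(y,H)\le\mathbb E\,\ell(y,g)+2C\tau+2\tau\big(\|H\|_1+1+C\tau\big)+6\tau^3 .$$

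Now $2\tau\|H\|_1\le2\tau+2\,\mathbb E(|H|-1)_+$, and the last term cancels against the left side. Hence $G=\operatorname{clip}H$ satisfies $\mathbb E\,\ell(y,G)\le\mathbb E\,\ell(y,g)+O(\tau)$. ∎

*Proof of Theorem 1(b).* Let $h\in\mathcal H$ and let $f$ be globally optimal for $\rho h$. Apply Theorem 4 with $\ell(y,u)=|u-cy|$, $\delta=\epsilon$ and $\lambda=\rho$. Since $\|F-f\|_1\le\mathbb E|F-cy|+\mathbb E|f-cy|$, Lemma 5 gives

$$(1-\rho)\,\mathbb E|F-cy|\le(1+\rho)\big(2c\,\mathbb P(h\ne y)+C\sqrt\epsilon\big)+3\epsilon .$$

We round as in [21]. For $u$ uniform in $[-c,c]$, the classifier $\operatorname{sign}(F-u)$ has expected error at most $\mathbb E|F-cy|/(2c)$. The best threshold on a fresh sample is within $\epsilon$ of this with high probability. Finally, $(1+\rho)/(1-\rho)=1/\eta-1$. ∎

*Proof of Theorem 2.* Let $g\in\mathcal G$ and $\tau=\epsilon^{1/4}$. Let $f$ be globally optimal for $\tanh(\tau g)$, and put $u=(f-f_0)/\tau$. Both $\tau g$ and $0$ are teachers in $\mathcal G$, so Lemma 5 gives $\|u-g\|_1\le2C\tau$. By Lemma 3, $u$ has $L^1$-distance at most $\tau\|u\|_1\le(1+2C)\tau$ from $E_0$. Hence some $e\in E_0$ satisfies $\|g-e\|_1\le(1+4C)\tau$.

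The loss $\mathcal L_{\tanh g}$ is coercive and 2-Lipschitz in $L^1$. So its minimum over $E_0$ is attained and exceeds $\mathcal L_{\tanh g}(g)$ by $O(\tau)$. ∎

Halfspaces with random label noise are learnable in polynomial time [4], and multiplying the learned classifier by $c$ gives arbitrarily small excess loss. Globally optimal training cannot match this. We use two known hardness results.

- Assume that random $K$-XOR formulas are hard to refute, in the sense of [7, Assumption 1.1]. Then for every $\nu>0$, no polynomial-time algorithm attains error $1/4$ on all distributions on $\{\pm1\}^d\times\{\pm1\}$ on which some halfspace has error at most $\nu$ [7, Theorem 1.3].
- Assume the subexponential hardness of Learning with Errors. Then no $\mathrm{poly}(d,1/\epsilon)$-time algorithm attains error $\mathrm{OPT}+\epsilon$ for halfspaces with standard Gaussian inputs [10].

**Corollary 1.** *(a) Under the first assumption, for every $\eta\in(0,\frac12)$ there is a constant $\epsilon>0$ with the following property. No objective is tractable for all $\mu$ on $\{\pm1\}^d$, with one optimizer, and learns halfspaces at noise rate $\eta$ to excess loss $\epsilon$ for all $\mu$.*

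*(b) Under the second assumption, let $\mu$ be standard Gaussian. No family of objectives, tractable with bounds polynomial in $d$ and $1/\epsilon$, learns the single neurons $\tau\operatorname{sign}(w^\top x-w_0)$, $\tau\in[0,1]$, to excess loss $\epsilon$.*

*Proof.* For (a), use Theorem 1(b) with $\nu=\eta/8$ and $\epsilon$ so small that the additive term is at most $1/8$. For (b), use Theorem 1(a) with $\ell(y,u)=|u-y|$, and round by a threshold as above. ∎

### 4.1 Optimality of the approximation factor

We prove Theorem 1(c). The target publishes an encoded key on one part of the input space and uses it in a pseudorandom function on the other. Codes and pseudorandom functions were combined for a different notion of robustness in [8]. We use the algorithm of Guruswami and Sudan [18]. Given $Z\subset\mathbb F_q^2$, it lists in polynomial time all polynomials of degree less than $d$ whose graph contains more than $\sqrt{d|Z|}$ points of $Z$.

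**The class.** Since $\alpha<(1-2\eta)/\eta$, there is a rational $p$ with $\eta/(1-\eta)<p<1$ and $\alpha p<1-p$. Define $\gamma$ by $4\gamma=p(1+\rho)-(1-\rho)$, so that $0<\gamma<\rho$. Let $q$ be the least power of two exceeding $4d/\gamma^4$.

Let $X$ be the disjoint union of $X_1=\mathbb F_q\times\mathbb F_q$ and $X_2=\{0,1\}^d\times\mathbb F_q$. The measure $\mu$ is uniform on each part, with masses $p$ and $1-p$. For a key $\sigma\in\{0,1\}^d$, let $P_\sigma$ be the polynomial of degree less than $d$ with coefficients $\sigma$. Let $G_\sigma:\{0,1\}^d\to\mathbb F_q$ be a pseudorandom function, which exists by [17, 19]. Let $A_\sigma$ be the union of the graph of $P_\sigma$ in $X_1$ and the graph of $G_\sigma$ in $X_2$. Then $\mu(A_\sigma)=1/q$. The targets are $h_\sigma=2\cdot1_{A_\sigma}-1$.

**The objective.** A parameter is either a key $\sigma$ or a set $S\subset X_1$. Put $f_\sigma=ch_\sigma$ and $f_S=c\big(\frac{\gamma}{2p}1_S-1\big)$. We can choose $R$ so that $\Phi_b=-c\langle b,1\rangle+\frac{2c}q\Psi_b$, where

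$$\Psi_b(\sigma)=q\langle b,1_{A_\sigma}\rangle,\qquad\Psi_b(S)=\rho-\gamma+\frac\gamma{4q}\sum_{x\in S}\big(b(x)+\rho\big).$$

For $b=\rho h_\sigma$ we have $\Psi_b(\sigma)=\rho$. Every other key has a smaller value, and every set has value at most $\rho-\gamma+\gamma\rho/2<\rho$. So the unique optimum is the teacher $ch_\sigma$.

**Tractability.** Let $b$ be any labeling. Its $q^2$ values on $X_1$ can be estimated to any inverse-polynomial accuracy. Replacing them by estimates in $[-1,1]$ changes $\Phi_b$ uniformly by a correspondingly small amount, so we may treat them as known.

The best set is $\{x\in X_1:b(x)>-\rho\}$. Its value is $\rho-\gamma+\gamma m/4$, where $m=\frac1q\sum_{x\in X_1}(b(x)+\rho)_+$. Suppose that a key $\sigma$ has a larger value. Since $\Psi_b(\sigma)\le1$, we get $m\le4/\gamma$. Hence $Z=\{x\in X_1:b(x)+\rho\ge\gamma\}$ has at most $4q/\gamma^2$ points.

Let $u$ be the mean of $b$ on the graph of $P_\sigma$. Then $pu+1-p\ge\Psi_b(\sigma)\ge\rho-\gamma$, which gives $u+\rho\ge3\gamma$. Since $b+\rho\le2$, the graph contains at least $\gamma q$ points of $Z$. By the choice of $q$ this exceeds $\sqrt{d|Z|}$.

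So every key that beats the best set is on the Guruswami–Sudan list. The optimizer estimates the values of the listed keys by sampling and returns the best candidate, including the best set.

**Hardness.** Let $y=-1$ on $X_1$ and $y=h_\sigma$ on $X_2$, so that $\mathrm{OPT}\le p/q$. Samples can be generated with oracle access to $G_\sigma$. With $\epsilon=(1-p-\alpha p)/(2q)$, an algorithm as in the statement reaches error at most $(1-p)/q-\epsilon$ in polynomial time.

Replace $G_\sigma$ by a uniformly random function, and condition on the sample and the output classifier. The values at unseen arguments are independent and uniform. For each unseen argument, the classifier errs in expectation on at least one of the $q$ points above it. By Hoeffding's inequality its error exceeds $(1-p)/q-\epsilon/2$ with probability $1-o(1)$. Estimating the error on fresh samples therefore distinguishes $G_\sigma$ from a random function, a contradiction. ∎

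### 4.2 Hierarchical targets

We prove Theorem 3(a) and (b). Write $h_{\le s}$ and $h_{>s}$ for the restrictions of $h$ to the indicated levels, extended by zero. On level $t$, the function $h$ is a monomial times a sign. These $T$ signs are independent and uniform, and they are independent of the indices $i_j$. For $s\le T-k$, define the labeling

$$b_s=\rho\,h_{\le s}+(1-\eta)\,h_{>s+k}.$$

It erases $k$ levels and halves the noise above them.

**Lemma 6.** *Let $\beta\ge0$ and $rk\le T$, and let $f$ be a bounded function depending on $h$. If $\mathbb E\langle b_s-a,f\rangle\le\beta$ for all $s\le T-k$, then*
$$\mathbb E\,\mathcal L_a(f)\ge\Big(1-\frac{rk}T\Big)\log2-\frac{e^{-\eta r}+\beta}\eta .$$

*Proof.* Put $m_s=\mathbb E\langle h_{>s},f\rangle$. Since $b_s-a=(1-\eta)h_{>s+k}-\rho h_{>s}$, the hypothesis reads $(1-\eta)m_{s+k}\le\rho m_s+\beta$. Iterating,

$$m_{rk}\le\Big(\frac{\rho}{1-\eta}\Big)^r m_0+\frac\beta\eta,\qquad\text{where}\quad\frac\rho{1-\eta}\le e^{-\eta}. \tag{4}$$

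We may assume $\mathbb E\,\mathcal L_a(f)\le\log2$. From $\log(2\cosh u)\ge|u|$ we get $\mathbb E\,\mathcal L_a(f)\ge(1-\rho)m_0$, and so $m_0\le1/\eta$. The loss is nonnegative on the first $rk$ levels and at least $\log2-\rho hf$ on the others. Hence $\mathbb E\,\mathcal L_a(f)\ge(1-rk/T)\log2-\rho m_{rk}$, and (4) finishes the proof. ∎

*Proof of Theorem 3(a).* Fix $s$ and condition on $l_1,\dots,l_s$. This fixes $a'=\rho h_{\le s}$, the space $E_{a'}$ and the network $f'=f_{\theta_{a'}}$.

On a level $t>s+k$, the monomial of $h$ is uniform among $\binom{d-s}{t-s}$ orthonormal monomials. Since $k<t-s\le(d-s)/2$, this number is at least $\binom{d-s}k\ge M:=(d/2k)^k$. We use Parseval's identity as in statistical query lower bounds [5]. As the signs of the levels are independent, every $\phi$ satisfies

$$\mathbb E\langle h_{>s+k},\phi\rangle^2\le\sum_{t>s+k}\frac{\|\phi(t,\cdot)\|_2^2}{T^2M}\le\frac{\|\phi\|_2^2}M .$$

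Apply Lemma 4 to $a'$ and $v=(1-\eta)h_{>s+k}$. It gives a labeling $b$ for which $f'$ is globally optimal, with $\mathbb E\|b-b_s\|_1\le2NM^{-1/3}/\eta$. Now write

$$\langle b_s-a,f\rangle=\langle b-a,f-f'\rangle+\langle b_s-b,f-f'\rangle+\langle b_s-a,f'\rangle .$$

The first term is at most $\delta$ by Lemma 1. The second is at most $2B\|b_s-b\|_1$. The third has conditional mean zero, because $b_s-a$ lives on the levels above $s$ and their signs are uniform. So Lemma 6 applies with $\beta=\delta+4NBM^{-1/3}/\eta$. ∎

Inequality (4) also limits the margin. Let $T=\lfloor d/2\rfloor$, $r=k=\lfloor\sqrt{T/2}\rfloor$, $\delta=0$ and $NB=\mathrm{poly}(d)$. Then $m_0\le B$ gives $m_{rk}\le e^{-\Omega(\sqrt d)}$. So the global optima cannot classify all staircases with an inverse-polynomial margin, whatever their loss.

For part (b) we use the following standard assumption. The best known algorithms for this problem take time $n^{\Omega(k)}$ [27].

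**Assumption 1.** Let $k\to\infty$ with $k\le\log n$, and let $\chi$ be a uniformly random signed monomial of degree $k$ on $\{\pm1\}^n$. Consider a polynomial-size randomized circuit that receives uniform examples of $\chi$ with any fixed positive noise rate. Its guess for $\chi$ at a fresh point has correlation $n^{-\omega(1)}$ with the true value.

*Proof of Theorem 3(b).* Let $r=\lfloor T^{1/4}\rfloor$ and $k=\lfloor\min\{\sqrt T,\log\log d\}\rfloor$. We may assume $B\ge1$. Fix $s$, and let $f'$ be the output of the optimizer on the labeling $b_s$ with parameter $1/(dB)$. By Lemma 1, and the trivial bound $2B$ when the optimizer fails,

$$\mathbb E\langle b_s-a,f\rangle\le\mathbb E\langle b_s-a,f'\rangle+\delta+3/d .$$

The labeling $b_s$ does not depend on the signs of the erased levels. So these levels contribute zero in expectation, and $\mathbb E\langle b_s-a,f'\rangle=\eta\,\mathbb E\langle h_{>s+k},f'\rangle$.

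We claim that this is $o(1)$. Choose the literals $l_j$ with $j\notin(s,s+k]$ at random. Place an instance of Assumption 1 with noise rate $\eta/2$ on the remaining $n=d-T+k\ge d/2$ coordinates, so that $\chi$ plays the role of $l_{s+1}\cdots l_{s+k}$. On the levels up to $s+k$ we can generate the labels ourselves. On a higher level $t$, we multiply the noisy value of $\chi$ by the known product $\pi_t(x)$ of the other literals up to $t$. This produces samples from $b_s$, and thus $f'$.

Given a fresh point, draw $t$ and the other coordinates uniformly. Guess a sign with mean $\pi_t(x)f'(t,x)/B$ if $t>s+k$, and with mean zero otherwise. The correlation of this guess with $\chi$ is $\mathbb E\langle h_{>s+k},f'\rangle/B$. Since $B$ is polynomial, Assumption 1 proves the claim. It holds uniformly in $s$, because the worst $s$ can be built into the circuit. Lemma 6 with $\beta=o(1)$ completes the proof. ∎

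## 5 Comparison with stochastic gradient descent

It remains to show that local search succeeds on the targets of Section 4.2. The mechanism is the level-by-level learning described in [1]. We give a direct proof for a polynomial network with nonnegative weights.

*Proof of Theorem 3(c).* Choose $c'\in(0,c)$ so close to $c$ that $c'h$ has excess loss at most $\epsilon$, and let $\Delta=\rho-\tanh c'>0$. With $\bar x=(x,-x)$, consider

$$f_W(t,x)=c'\prod_{j\le t}w_j^\top\bar x,\qquad w_1,\dots,w_T\in[0,1]^{2d}.$$

We minimize the cross-entropy plus the penalty $\lambda\sum_{j,i}w_{ji}$, where $\lambda=c'\Delta/(2T)$. We start at $W=0$, use the step size $2/\lambda$, and project onto the box after each step. Every step uses $n=\lceil128T^2\Delta^{-2}\log(400dT^2)\rceil$ fresh samples.

We show by induction that after $s$ steps, $w_j$ is the indicator vector of $l_j$ for $j\le s$, and $w_j=0$ for $j>s$. At such a point $f_W=c'h_{\le s}$. The derivative $\partial f_W/\partial w_{ji}$ equals $c'h\,l_j\bar x_i$ on the levels $j,\dots,s$ if $j\le s$, and on the level $s+1$ if $j=s+1$. In all other cases it vanishes. On each level, the residual $\rho h-\tanh f_W$ is $\Delta h$ or $\rho h$. Therefore

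$$-\frac{\partial\mathcal L_a}{\partial w_{ji}}=\Big\langle\rho h-\tanh f_W,\frac{\partial f_W}{\partial w_{ji}}\Big\rangle=\omega_j\,\mathbb E[l_j\bar x_i],$$

where $\omega_j\ge c'\Delta/T=2\lambda$ for $j\le s+1$ and $\omega_j=0$ otherwise. The last expectation is $1$ if $\bar x_i$ is the literal $l_j$, and at most $0$ otherwise.

Suppose that every coordinate of the batch gradient is within $\lambda/2$ of its mean. Including the penalty, the descent direction is then at least $\lambda/2$ at the correct entries of $w_1,\dots,w_{s+1}$, and at most $-\lambda/2$ elsewhere. After the step and the projection, the former entries equal $1$ and the latter equal $0$. This is the induction step.

Each coordinate of a sample gradient is bounded by $2c'$. By Hoeffding's inequality, a given coordinate of the batch gradient deviates by more than $\lambda/2$ with probability at most $2\exp(-n\Delta^2/(128T^2))\le1/(200dT^2)$. A union bound over $2dT$ coordinates and $T$ steps shows that the final network is $c'h$ with probability at least $0.99$. ∎
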